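\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\op}[1]{\Vert #1\Vert_{2\to2}}
\newcommand{\wgrad}[1]{\big\Vert\,|x|\,\nabla #1\big\Vert}
\newcommand{\AGL}{\operatorname{AGL}}
\newcommand{\SO}{\operatorname{SO}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\title{A Short Proof of Stability for Transversal Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

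\begin{abstract}
A pooled wavelet coefficient should change little when its input undergoes a small affine transformation.
King, Mixon, Perlmutter, and Ver Hoef recently proved an explicit bound of this kind.
We give a shorter proof of their theorem, with the same hypotheses and constants, by moving the input along a path and differentiating a single inner product.
The same derivative formula shows that the determinant term in their bound can be deleted, and it gives a leading constant that is optimal to first order for individual coefficients.
\end{abstract}

\section{Introduction}

The first layers of a convolutional network compare an input $f$ with many copies of a template $\psi$ and keep the best match within each group of copies.
In the \emph{transversal pooling neural networks} of King, Mixon, Perlmutter, and Ver Hoef~\cite{KMPV}, the copies may be rotated, dilated, or sheared as well as translated.
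For example, one output might record the strongest response to an edge over a range of nearby orientations, and tilting the image slightly should barely affect it.
The main theorem of that paper~\cite[Theorem~3.3]{KMPV} quantifies this for every orientation-preserving affine map $g$.
Any proof has to account for three features of the problem:
\begin{enumerate}
\item[(a)] the input is only square integrable, and the template has only one weak derivative;
\item[(b)] an affine map combines a translation, a rotation, and a stretch; and
\item[(c)] the perturbation acts on the input, while the regularity belongs to the template.
\end{enumerate}

In this paper, we handle all three with one formula for the derivative of the real-valued function $t\mapsto\ip{g_t\cdot f}{\psi}$ along a path of affine maps $g_t$.
Section~\ref{sec:overview} compares the resulting proof with the original one.
Before that, we record where its ingredients come from.

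\subsection{Related Work}

\subsubsection{Stability of Wavelet Features}

Deformation stability was established for the scattering transform by Mallat~\cite{Mal}, and for more general filters and restricted classes of inputs in, e.g.,~\cite{WB,GT}.
These results control a Hilbert space norm of the whole feature vector.
The theorem considered here controls one pooled coefficient, for every input in $\bL^2(\bR^d)$.

The only earlier proof that we know is the one in~\cite{KMPV}, and we borrow from it.
The idea of bounding a displacement by an infinitesimal generator is used there, as are the logarithms of the polar factors and the computation of their norms.
Our last two steps, which take a supremum and specialize to compactly supported templates, are also theirs.

\subsubsection{Transport, Duality, and Paths of Matrices}

Pairing an orbit with a regular vector before differentiating is the classical weak formulation of an evolution equation; see Ball~\cite{Ball}.
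The equation to which we apply it, \eqref{eq:transport} below, is known as the Koopman--von Neumann equation (see, e.g.,~\cite{SGKP}).
The path that moves both polar factors of a matrix at once appears as a geodesic in work of L\'opez Galv\'an~\cite{LG}, and a velocity computation like~\eqref{eq:velocity} appears in~\cite[Section~2.1.3]{ALRV}.
Our removal of the determinant term rests on an orthogonality relation of the kind that Machihara, Ozawa, and Wadade~\cite{MOW} use to prove Hardy inequalities.
We claim no novelty for these tools individually.

\subsection{Overview and Roadmap}\label{sec:overview}

\paragraph{The two proofs.}
The argument of~\cite{KMPV} moves the template.
For~(c), it transfers $g$ from $f$ to $\psi$ by equivariance, which replaces $g$ with $g^{-1}$ and reduces the theorem to a separate theorem about the orbit of $\psi$.
For~(a), it must then approximate $\psi$ by test functions in a weighted Sobolev norm in order to differentiate this orbit in $\bL^2(\bR^d)$.
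For~(b), it estimates three factors separately, and it imports the estimate for the translation.

We move the input and leave the template alone.
Since the desired inequality involves no derivative of $f$, it is enough to approximate $f$ in $\bL^2(\bR^d)$.
Once $f$ is a test function, the derivative passes to $\psi$ by the definition of the weak gradient.
Table~\ref{tab:compare} lists what this saves.

\begin{table}[ht]
\centering
\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lp{0.44\textwidth}p{0.32\textwidth}@{}}
\hline
Step & In~\cite{KMPV} & Here\\
\hline
Approximation & a weighted Sobolev space, and density in it by cutoff and mollification & density in $\bL^2(\bR^d)$\\
Calculus & an $\bL^2$-valued integral and Minkowski's integral inequality & the scalar mean value theorem\\
Translation & the Sobolev estimate \cite[Proposition~9.3]{Bre} & Lemma~\ref{lem:derivative} with constant velocity\\
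Linear part & one estimate for each polar factor & Lemma~\ref{lem:derivative} along one path\\
Transfer to $f$ & equivariance, the theorem on the orbit of $\psi$, and the symmetry $C_{A^{-1}}=C_A$ of the constant~\eqref{eq:CA} & not needed\\
\hline
\end{tabular}
\caption{The steps in which the two proofs differ.}
\label{tab:compare}
\end{table}

\paragraph{Contributions.}
\begin{enumerate}
\item We prove both assertions of~\cite[Theorem~3.3]{KMPV} from one calculus lemma.
\item We deduce from the same lemma stronger forms of that theorem and of the orbit estimate~\cite[Theorem~3.1]{KMPV}. Tightening the bound is one of the problems posed in the conclusion of~\cite{KMPV}.
\end{enumerate}

\paragraph{Roadmap.}
Section~\ref{sec:setup} fixes notation, and Section~\ref{sec:main} contains the proof of the main theorem.
That proof uses nothing from the later sections.
Section~\ref{sec:sharper} gives the stronger bounds, and Appendix~\ref{app:optimal} shows that their leading constant is optimal to first order.

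\section{Transversal Pooling}\label{sec:setup}

\subsection{Setup and Notation}

All functions are real-valued.
We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the inner product and norm of $\bL^2(\bR^d)$, $|x|$ for the Euclidean norm, $\op{A}$ for the operator norm, and $\norm{\phi}_L$ for the Lipschitz constant of $\phi$.
The closed ball $B(0,R)$ has volume $\omega_dR^d$.
An element $g=(A,b)$ of the affine group $\AGL(\bR^d)$ is the map $g(x)=Ax+b$, and the group acts unitarily on $\bL^2(\bR^d)$ by
\[
(g\cdot f)(x)=|\det A|^{-1/2}f(A^{-1}(x-b)).
\]

We call $\psi$ \emph{regular} if $\psi\in\bW^{1,2}(\bR^d)$ and $\wgrad{\psi}<\infty$.
This is the hypothesis on templates in~\cite{KMPV}.
For $k=(A_k,b_k)\in\AGL(\bR^d)$, put $\psi_k=k\cdot\psi$.
If $\psi$ is regular, then so is $\psi_k$, because a change of variables gives
\begin{equation}\label{eq:moved}
\norm{\nabla\psi_k}=\norm{A_k^{-\top}\nabla\psi},
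\qquad
\wgrad{\psi_k}=\big\Vert\,|A_kx+b_k|\,A_k^{-\top}\nabla\psi\big\Vert.
\end{equation}

\subsection{Pooled Wavelet Coefficients}

Let $\Lambda\leq G\leq\AGL(\bR^d)$ be closed subgroups with $G/\Lambda$ compact, and let $H$ be a precompact set of right coset representatives.
Given a template $\psi$, the \emph{wavelet transform} $\Psi$ and the \emph{transversal pooling} operator $\Xi$ of~\cite{KMPV} are
\[
\Psi(f)(k)=\ip{f}{\psi_k}\quad(k\in G),
\qquad
\Xi(F)(\lambda)=\sup_{h\in H}F(\lambda h)\quad(\lambda\in\Lambda).
\]
Thus $\Xi(\Psi(f))(\lambda)=\sup_{k\in\lambda H}\ip{f}{\psi_k}$, which is finite since $\norm{\psi_k}=\norm{\psi}$.

\section{Group-Lipschitz Continuity by Duality}

\subsection{The Main Theorem}\label{sec:main}

For an invertible matrix $A$, set
\begin{equation}\label{eq:CA}
C_A=\max\big\{\ln\op{A},\,\ln\op{A^{-1}}\big\}+2\arcsin\Big(\tfrac12\op{A(A^\top A)^{-1/2}-I}\Big).
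\end{equation}

\begin{thm}[{\cite[Theorem~3.3]{KMPV}}]\label{thm:main}
Suppose that $\psi$ is regular and that $g=(A,b)\in G$ has $\det A>0$.
For all $f\in\bL^2(\bR^d)$ and $\lambda\in\Lambda$, the difference
$\Delta=|\Xi(\Psi(g\cdot f))(\lambda)-\Xi(\Psi(f))(\lambda)|$ satisfies
\begin{equation}\label{eq:main}
\Delta\leq\norm{f}\sup_{k\in\lambda H}\Big(C_A\wgrad{\psi_k}+\tfrac12|\ln\det A|\,\norm{\psi_k}+|A^{-1}b|\,\norm{\nabla\psi_k}\Big).
\end{equation}
If $\psi$ is also Lipschitz and supported in $B(0,R)$, then with $R_k=R\op{A_k}+|b_k|$,
\begin{equation}\label{eq:compact}
\Delta\leq\norm{f}\Big(\sup_{k\in\lambda H}\big(R_kC_A+|A^{-1}b|\big)R_k^{d/2}\omega_d^{1/2}\norm{\psi_k}_L+\tfrac12|\ln\det A|\,\norm{\psi}\Big).
\end{equation}
\end{thm}

The constants $C_A$ and $|A^{-1}b|$ will arise as bounds on the speed of a motion from the identity to $g$.
Given a smooth path $g_t=(E_t,a_t)$, $t\in\bR$, in $\AGL(\bR^d)$, define its \emph{velocity field} $v_t$ by $\partial_tg_t(x)=v_t(g_t(x))$.
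This field is affine with linear part $\dot E_tE_t^{-1}$, so Jacobi's formula for the derivative of a determinant reads
\begin{equation}\label{eq:jacobi}
\dv v_t=\trace(\dot E_tE_t^{-1})=\frac{d}{dt}\ln|\det E_t|.
\end{equation}
We need one lemma.

\begin{lem}\label{lem:derivative}
Let $g_t$ be a smooth path with velocity field $v_t$, let $\phi$ be regular, and let $f\in\bL^2(\bR^d)$. Then
\[
\frac{d}{dt}\ip{g_t\cdot f}{\phi}=\ip{g_t\cdot f}{w_t},
\qquad\text{where}\quad
w_t=v_t^\top\nabla\phi+\tfrac12(\dv v_t)\,\phi.
\]
\end{lem}

\begin{proof}
First let $f\in\bC_c^\infty(\bR^d)$, and put $f_t=g_t\cdot f$.
Differentiating the identity $f_t(g_t(x))=|\det E_t|^{-1/2}f(x)$ in $t$ and using~\eqref{eq:jacobi} gives $\partial_tf_t+v_t^\top\nabla f_t=-\frac12(\dv v_t)f_t$, that is,
\begin{equation}\label{eq:transport}
\partial_tf_t=-\dv(f_tv_t)+\tfrac12(\dv v_t)f_t.
\end{equation}
Now pair with $\phi$.
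We may differentiate under the integral, since $f_t(x)$ is smooth in $(t,x)$ and has uniformly bounded support for bounded $t$.
The components of $f_tv_t$ are test functions, so $-\ip{\dv(f_tv_t)}{\phi}=\ip{f_t}{v_t^\top\nabla\phi}$ by the definition of the weak gradient.
This proves the formula for test functions.

For general $f$, take test functions $f^{(n)}\to f$ in $\bL^2(\bR^d)$.
Since $v_t$ is affine and $\phi$ is regular, $\norm{w_t}$ is bounded for bounded $t$.
By unitarity, the functions $\ip{g_t\cdot f^{(n)}}{\phi}$ and their derivatives $\ip{g_t\cdot f^{(n)}}{w_t}$ therefore converge locally uniformly in $t$, and the formula passes to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k\in\lambda H$ and put $\phi=\psi_k$.
Along any smooth path in $\AGL(\bR^d)$, Lemma~\ref{lem:derivative}, the mean value theorem, and the Cauchy--Schwarz inequality give
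\begin{equation}\label{eq:mvt}
|\ip{g_1\cdot f}{\phi}-\ip{g_0\cdot f}{\phi}|\leq\norm{f}\sup_{0\leq t\leq1}\norm{w_t}.
\end{equation}

To choose the paths, write $A=Ue^S$, where $S=\frac12\log(A^\top A)$ is symmetric and $U=A(A^\top A)^{-1/2}\in\SO(d)$.
The eigenvalues of $S$ are the logarithms of the singular values of $A$, so $\trace S=\ln\det A$ and $\op{S}$ is the first term of~\eqref{eq:CA}.
By the real normal form~\cite[Section~2.5]{HJ}, $U$ rotates mutually orthogonal planes through angles $\theta_j\in[0,\pi]$ and fixes their orthogonal complement.
Hence $U=e^K$, where $K$ is skew-symmetric with blocks $\big(\begin{smallmatrix}0&-\theta_j\\ \theta_j&0\end{smallmatrix}\big)$ on these planes and is zero on the complement.
Since $\op{U-I}=2\sin(\op{K}/2)$, the second term of~\eqref{eq:CA} is $\op{K}$.
The matrices $E_t=e^{tK}e^{tS}$ join $I$ to $A$, and
\begin{equation}\label{eq:velocity}
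\dot E_tE_t^{-1}=e^{tK}(K+S)e^{-tK}
\end{equation}
has trace $\ln\det A$ and norm $\op{K+S}\leq C_A$.

Put $c=A^{-1}b$.
We travel from the identity to $g$ along $x\mapsto x+tc$ and then along $x\mapsto E_t(x+c)$, each for $0\leq t\leq1$.
The velocity fields are $v_t(x)=c$ and $v_t(x)=\dot E_tE_t^{-1}x$, respectively.
Adding the two instances of~\eqref{eq:mvt} yields
\[
|\ip{g\cdot f}{\phi}-\ip{f}{\phi}|
\leq\norm{f}\Big(|c|\,\norm{\nabla\phi}+C_A\wgrad{\phi}+\tfrac12|\ln\det A|\,\norm{\phi}\Big).
\]
Since $|\sup_kp_k-\sup_kq_k|\leq\sup_k|p_k-q_k|$ for bounded families of real numbers, \eqref{eq:main} follows.

If $\psi$ is Lipschitz and supported in $B(0,R)$, then $\psi_k$ is supported in $B(0,R_k)$ and $|\nabla\psi_k|\leq\norm{\psi_k}_L$ almost everywhere. Thus
\begin{equation}\label{eq:lip}
\norm{\nabla\psi_k}\leq R_k^{d/2}\omega_d^{1/2}\norm{\psi_k}_L,
\qquad
\wgrad{\psi_k}\leq R_k\norm{\nabla\psi_k}.
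\end{equation}
Inserting these bounds and $\norm{\psi_k}=\norm{\psi}$ into~\eqref{eq:main} gives~\eqref{eq:compact}.
\end{proof}

\begin{remark}\label{rem:sets}
The paths need not stay in $G$, and the proof works with any nonempty subset of $\AGL(\bR^d)$ in place of $\lambda H$.
It therefore also proves~\cite[Proposition~3.14]{KMPV}, the variant in which the retained indices do not form a group.
\end{remark}

\subsection{Sharper Bounds and Wavelet Representation Convergence Rates}\label{sec:sharper}

With $K$ and $S$ as in the proof above, set
\[
\gamma_A=\op{K+S}\leq C_A,
\qquad
\beta_g=\min\{|b|,\,|A^{-1}b|\}.
\]
(If some $\theta_j$ equals $\pi$, then $K$ is not unique, and any of the choices may be used.)

\begin{thm}\label{thm:sharper}
Suppose that $\psi$ is regular and that $g=(A,b)\in\AGL(\bR^d)$ has $\det A>0$. Then
\begin{equation}\label{eq:orbit}
\norm{g\cdot\psi-\psi}\leq\gamma_A\wgrad{\psi}+\beta_g\norm{\nabla\psi}.
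\end{equation}
Moreover, in the setting of Theorem~\ref{thm:main},
\begin{equation}\label{eq:sharper}
\Delta\leq\norm{f}\sup_{k\in\lambda H}\Big(\gamma_A\wgrad{\psi_k}+\beta_g\norm{\nabla\psi_k}\Big).
\end{equation}
\end{thm}

The orbit estimate~\cite[Theorem~3.1]{KMPV} is~\eqref{eq:orbit} with the larger constants $C_A$ and $|b|$ and the additional term $\frac12|\ln\det A|\,\norm{\psi}$.
Its version for compactly supported Lipschitz templates follows from~\eqref{eq:lip} with $k=(I,0)$.
The next lemma explains why the additional term is unnecessary.

\begin{lem}\label{lem:orthogonal}
In the setting of Lemma~\ref{lem:derivative}, $\norm{w_s}\leq\norm{v_s^\top\nabla\phi}$ for every $s\in\bR$.
\end{lem}

\begin{proof}
Take $f=g_s^{-1}\cdot\phi$.
By the Cauchy--Schwarz inequality, $t\mapsto\ip{g_t\cdot f}{\phi}$ is maximal at $t=s$, so its derivative $\ip{\phi}{w_s}$ there is zero.
Hence $v_s^\top\nabla\phi$ is the orthogonal sum of $w_s$ and the scalar multiple $-\frac12(\dv v_s)\phi$ of $\phi$.
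\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharper}]
Let $\phi$ be regular.
By Lemma~\ref{lem:orthogonal} and~\eqref{eq:velocity}, a path with velocity field $\dot E_tE_t^{-1}x$, where $E_t=e^{tK}e^{tS}$, has $\norm{w_t}\leq\gamma_A\wgrad{\phi}$.
Besides the route used for Theorem~\ref{thm:main}, we may reach $g$ along $x\mapsto E_tx$ followed by $x\mapsto Ax+tb$, with velocity fields $\dot E_tE_t^{-1}x$ and $b$.
Applying~\eqref{eq:mvt} along the better of the two routes gives
\[
|\ip{g\cdot f-f}{\phi}|\leq\norm{f}\Big(\gamma_A\wgrad{\phi}+\beta_g\norm{\nabla\phi}\Big)
\]
for every $f\in\bL^2(\bR^d)$.
Taking $\phi=\psi_k$ and comparing suprema gives~\eqref{eq:sharper}.
For $\phi=\psi$, the left-hand side is $|\ip{f}{g^{-1}\cdot\psi-\psi}|$.
Its supremum over $\norm{f}=1$ is $\norm{g^{-1}\cdot\psi-\psi}=\norm{g\cdot\psi-\psi}$, which gives~\eqref{eq:orbit}.
\end{proof}

\begin{ex}[Rotations and isotropic dilations]
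Let $G=\{(sU,0):s>0,\ U\in\SO(d)\}$.
By~\eqref{eq:moved}, $\wgrad{\psi_k}=\wgrad{\psi}$ for every $k\in G$.
For $A=sU$, the matrix $K+S=K+(\ln s)I$ is normal, so $\gamma_A^2=(\ln s)^2+\theta^2$, where $\theta$ is the largest rotation angle of $U$.
Hence, for every choice of $\Lambda$, $H$, and $\lambda$,
\[
\Delta\leq\sqrt{(\ln s)^2+\theta^2}\;\wgrad{\psi}\,\norm{f}.
\]
In comparison, \eqref{eq:main} has $|\ln s|+\theta$ in place of the square root, as well as the term $\frac d2|\ln s|\,\norm{\psi}\,\norm{f}$.
\end{ex}

\section{Conclusion}

Differentiating one wavelet coefficient along a motion of the input gave
\begin{itemize}
\item the stability theorem of~\cite{KMPV}, with no approximation of the template,
\item the same theorem with no determinant term and with constants that are never larger, and
\item the corresponding convergence rate for the wavelet representation.
\end{itemize}
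Like the original proof, ours uses only that a supremum is nonexpansive.
It therefore cannot detect any invariance that pooling itself creates, as happens when $g$ permutes the pooled indices (see~\cite[Example~3.12]{KMPV}).
A natural next step is a bound that reflects how much $\lambda H$ and $g^{-1}\lambda H$ overlap.

\appendix

\section{First-Order Optimality of the Leading Constant}\label{app:optimal}

For $\det A>0$, let $\Gamma_A$ be the least constant such that $\norm{(A,0)\cdot\phi-\phi}\leq\Gamma_A\wgrad{\phi}$ for all regular $\phi$.
Equivalently, $\Gamma_A$ is the best constant in the corresponding bound for a single unpooled coefficient.
Theorem~\ref{thm:sharper} gives $\Gamma_A\leq\gamma_A$, and the two agree to first order in every direction from the identity.

\begin{prop}
For every nonzero $M\in\bR^{d\times d}$, we have $\Gamma_{e^{tM}}/\gamma_{e^{tM}}\to1$ as $t\downarrow0$.
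\end{prop}

\begin{proof}
The polar factors of $e^{tM}$ depend smoothly on $t$, so $K$ and $S$ are $O(t)$.
Expanding $e^{tM}=e^Ke^S$ gives $K+S=tM+O(t^2)$, and hence $\gamma_{e^{tM}}/t\to\op{M}$.
It remains to show that $\ell:=\liminf_{t\downarrow0}\Gamma_{e^{tM}}/t$ is at least $\op{M}$.

Let $\phi$ be regular and $g_t=(e^{tM},0)$, so that $w_0=(Mx)^\top\nabla\phi+\frac12(\trace M)\phi$.
Lemma~\ref{lem:derivative} with $f=w_0$ gives
\[
\norm{w_0}^2=\lim_{t\downarrow0}\frac1t\ip{w_0}{g_t^{-1}\cdot\phi-\phi}\leq\ell\,\norm{w_0}\,\wgrad{\phi}.
\]
Choose unit vectors $\xi$ and $x_0$ with $\xi^\top Mx_0=\op{M}$, and take $\phi(x)=\chi(x)\cos(n\xi^\top x)$ for a nonzero $\chi\in\bC_c^\infty(\bR^d)$.
Then $\phi$ and $\nabla\phi+n\chi\sin(n\xi^\top x)\,\xi$ are bounded uniformly in $n$ and vanish off the support of $\chi$.
The Riemann--Lebesgue lemma therefore gives
\[
\ell^2\geq\lim_{n\to\infty}\frac{\norm{w_0}^2}{\wgrad{\phi}^2}
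=\frac{\int(\xi^\top Mx)^2\chi(x)^2\,dx}{\int|x|^2\chi(x)^2\,dx}.
\]
As the support of $\chi$ shrinks to $x_0$, the right-hand side tends to $\op{M}^2$.
\end{proof}

\end{document}
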